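# Low tubal rank tensor recovery from unregistered tubes. Application to axial motion in optical coherence tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider low tubal rank tensor completion when every observed tube has undergone its own unknown cyclic shift, and we ask how long the tubes must be for the shifts to be recoverable. Take a Gaussian $n\times n\times n_3$ tensor of tubal rank $r$, observed at about $d$ random tubes per row, with $d$ superpolylogarithmic and subpolynomial in $n$. When $r=d^{\alpha}$ with $\alpha>1$, we prove that the critical depth is $n_3=n^{\alpha+o(1)}$. A polynomial-time algorithm succeeds above this depth, and no estimator succeeds below it. Both statements extend to noisy data. When $\alpha<1$ and there is no noise, depth three already determines the shifts. The algorithm also recovers cubic volumes of moderate rank from $rn\,\mathrm{polylog}(n)$ adversarially shifted tubes.

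*Keywords:* Tensor completion, t-SVD, Registration, Cycle space, Information percolation

## 1. Introduction

Many volumetric imaging devices measure one line of voxels at a time. In Optical Coherence Tomography (OCT), each position of the beam returns a depth profile, called an A-scan. Assoweh, Chrétien and Tamadazte [1] proposed to acquire a random subset of the A-scans and to infer the others from a low tubal rank model, in the sense of Kilmer and Martin [2]. One of their motivations is that living tissue moves during a long acquisition. Their observation model nevertheless places every measured tube at its correct depth.

With correctly placed tubes, the problem splits into matrix completion problems in the Fourier domain [3]. These can be treated by convex [5] or non-convex [1], [4] methods, and the optimal order of the sample size is now known for real matrices [6], [7]. Robust tensor completion [8] tolerates sparse errors, but axial motion can corrupt every observed entry.

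On the registration side, low rank criteria have been used to align batches of images [9], and OCT volumes can be corrected by comparing repeated scans [10]. Multireference alignment [11] provides a theory for shifted noisy copies of one signal. In our setting, each tube is seen once, and no two tubes are copies of each other. We know of no earlier recovery guarantee or impossibility result for this situation.

Our aim is to determine when low tubal rank by itself registers the tubes. The answer is governed by the depth of the volume and by the cycles of the sampling pattern. We prove an upper and a lower bound for general patterns, and show that their exponents agree for sparse random ones.

Several ingredients are borrowed.

- Our statistic combines the closure phases of interferometry [12] with the phase transform of time delay estimation [13]. Cycle statistics also detect latent geometry and Wishart structure in [14], [15].
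- The short cycles are listed as in Horton [16]. Baron and Kahn [17] determined when cycles of a fixed odd length span the binary cycle space of a random graph. We need a cruder statement for growing lengths and arbitrary moduli, and adapt the counting method of Meshulam and Wallach [18].
- The lower bound uses information percolation [19], [20]. That method needs a weak signal on each edge, whereas our data may be noiseless. We get around this by shifting one rank-one component at a time, with the other components acting as noise.
- The identifiability argument uses the measurement variety, following Gortler, Theran and Thurston [21].

### 1.1. The Unregistered Tensor Completion Problem

Let $\mathcal M^\star\in\mathbb R^{n\times n\times n_3}$ with $n_3\ge3$, and let $\Omega\subset[n]\times[n]$ be the *mask* of observed tubes. A *shift field* $s=(s_{ij})$ has values in $\mathbb Z_{n_3}$ and acts by
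$$(S_s\mathcal A)(i,j,l)=\mathcal A(i,j,l-s_{ij}).$$
We observe
$$\mathcal Y=[S_s(\mathcal M^\star+\mathcal N)]_\Omega,\tag{1}$$
where $\mathcal N$ is noise and $s$ is unknown.

A field of the form $s_{ij}=a_i+b_j$ is called *separable*. Such fields preserve the tubal rank, and are an unavoidable ambiguity. An estimate $\hat s$ *registers* the data if $s-\hat s$ is separable on $\Omega$. In that case, $S_{-\hat s}\mathcal Y$ is an ordinary tensor completion instance.

### 1.2. Plan of the paper

Sections 2 and 3 collect the facts on masks and tensors that we need, and describe the model. Section 4 gives the algorithm and the main results. Section 5 draws a consequence for OCT scan design, and Section 6 lists what remains open. The proofs are in Section 7.

## 2. Preliminaries

### 2.1. Notations

Calligraphic letters denote tensors, $\circ$ is the entrywise product, and $\operatorname{sgn}z=z/|z|$. A standard Gaussian variable over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is centred with $\mathbb E|g|^2=1$, and is circular if $\mathbb F=\mathbb C$. In both cases $\mathbb E|g|\ge\sqrt{2/\pi}$ and $\mathbb E|g|^4\le3$.

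A *random mask* contains each pair independently with probability $p$, independently of the tensors. We put $d=np$. The letter $C$ denotes absolute constants.

### 2.2. Cycles of the Mask

We view $\Omega$ as a bipartite graph on the rows and columns. For a walk $\gamma$ of length $|\gamma|$, let $s(\gamma)=\sum_{e\in\gamma}\pm s_e$, with the plus sign when $e$ is traversed from a row to a column.

A field is separable if and only if $s(\gamma)=0$ for every cycle $\gamma$. Indeed, separable fields telescope along cycles. Conversely, one can subtract a separable field so that $s$ vanishes on a spanning forest, and the fundamental cycles then force $s=0$. The same holds in any abelian group. For multiplicative fields we write $t(\gamma)=\prod_{e\in\gamma} t_e^{\pm1}$.

**Definition 1.** *The closure length $\ell(\Omega)$ is the least even $\ell\ge4$ such that every $s\in\mathbb Z_{n_3}^\Omega$ vanishing on all cycles of length at most $\ell$ is separable. The cycle enumerator of $s$ is*
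$$F_s(x)=\sum_{\gamma:\ s(\gamma)\ne0}x^{|\gamma|},$$
*where the sum runs over the unoriented cycles of $\Omega$.*

### 2.3. Hellinger Distance

For two laws with densities $f,g$, let $H^2=\int(\sqrt f-\sqrt g)^2$. Then $H$ is a metric, and it dominates the total variation distance $\mathrm{TV}$. Its square is jointly convex and subadditive over products. It does not increase when the same independent variable is added to both arguments.

## 3. Background on the tubal algebra and the model

### 3.1. Fourier Slices and Shifts

Let $\omega=e^{-2\pi\mathrm i/n_3}$ and $\hat{\mathcal A}^{(k)}=\sum_{l=0}^{n_3-1}\omega^{kl}\mathcal A(:,:,l)$. The t-product $*$ multiplies corresponding Fourier slices, and $\mathcal A^\top$ takes their conjugate transposes. The tubal rank is the largest rank of a Fourier slice [2]. A real tensor is determined by its slice $k=0$ and its slices in
$$K=\{1,\dots,\lfloor n_3/2\rfloor\}.$$

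The operator $S_s$ multiplies entry $(i,j)$ of slice $k$ by $\omega^{ks_{ij}}$. A separable field therefore multiplies each slice on both sides by diagonal unitary matrices.

### 3.2. The Gaussian Model

Incoherence alone cannot ensure registration. If all the tubes of a tensor are equal, and one shifts those of an $n/2\times n/2$ block by one voxel, the result is an incoherent tensor of tubal rank at most two. We therefore use a random model:
$$\mathcal M^\star=\mathcal U*\mathcal D*\mathcal V^\top.\tag{2}$$
The entries of $\mathcal U,\mathcal V\in\mathbb R^{n\times r\times n_3}$ are $N(0,1/n_3)$, those of $\mathcal N$ are $N(0,\sigma^2/n_3)$ with $\sigma\ge0$, and all are independent. The tensor $\mathcal D\in\mathbb R^{r\times r\times n_3}$ is deterministic, with $\|\hat{\mathcal D}^{(k)}\|_F\ge1$ for all $k$. The ranks and condition numbers of its slices are otherwise arbitrary. The model is *flat* if $\hat{\mathcal D}^{(k)}=I/\sqrt r$ for all $k$.

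The slices $k\in\{0\}\cup K$ of $\mathcal M^\star+\mathcal N$ are independent, and slice $k$ has entries
$$u_i^T\hat{\mathcal D}^{(k)}v_j+\sigma g_{ij}.\tag{3}$$
Here $u_i,v_j,g_{ij}$ are independent standard Gaussians, over $\mathbb R$ if $k\in\{0,n_3/2\}$ and over $\mathbb C$ otherwise. Rank and noise will enter through the *effective rank*
$$\rho=r(1+\sigma^2).$$

## 4. Main results

The *closure algorithm* has three steps. It does not need to know $r$, $\sigma$ or $\mathcal D$.

1. Build a breadth-first search tree of $\Omega$ from each row. Let $\Gamma_\ell$ be the list of fundamental cycles of these trees that have length at most $\ell$, each with a fixed orientation. Take the least even $\ell\ge4$ for which every field vanishing on $\Gamma_\ell$ is separable.

2. For each $\gamma\in\Gamma_\ell$, compute
$$Z_k(\gamma)=\prod_{e\in\gamma}\big(\operatorname{sgn}\hat{\mathcal Y}^{(k)}_e\big)^{\pm1},\qquad h_\gamma=\arg\max_{h\in\mathbb Z_{n_3}}\sum_{k\in K}\operatorname{Re}\big(Z_k(\gamma)\,\omega^{-kh}\big).$$

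3. Return any solution $\hat s$ of the system $\hat s(\gamma)=h_\gamma$, $\gamma\in\Gamma_\ell$, over $\mathbb Z_{n_3}$.

The list has at most $n^3$ elements, and the linear systems in Steps 1 and 3 are solved by the Smith normal form [22]. The running time is thus polynomial in $n$ and $n_3$ for every mask.

We say that a method *registers all shift fields* on an event if that event depends only on $(\Omega,\mathcal M^\star,\mathcal N)$, and on it the method succeeds for every $s$. The shifts may then be chosen by an adversary who sees the data.

Our main result locates the critical depth.

**Theorem 4.1.** *Let $\Omega$ be a random mask. Let $n\to\infty$ with*
$$d=n^{o(1)},\qquad \frac{\log d}{\log\log n}\to\infty,\qquad \rho=d^{\alpha+o(1)},\qquad n_3=n^{\beta+o(1)},$$
*where $\alpha,\beta\ge0$ are constants.*

- *(i) If $\beta>\alpha$, the closure algorithm registers all shift fields with probability $1-o(1)$.*
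- *(ii) Suppose that the model is flat and that $d\le\rho/16000$, which holds for large $n$ if $\alpha>1$. Let $s$ be uniform and independent of everything else. If $\beta<\alpha$, every estimator registers the data with probability at most $1/n_3+o(1)$.*
- *(iii) Suppose that the model is flat, $\sigma=0$ and $\alpha<1$. Then exhaustive search registers all shift fields with probability $1-o(1)$, for every depth $n_3\ge3$.*

*Proof.* See 7.5. □

Without noise, the critical exponent of the depth is therefore $\alpha$ for $\alpha>1$ and $0$ for $\alpha<1$. When $d$ is a small constant multiple of $\rho$, the critical depth is $n^{1+o(1)}$, so the critical shape is a cube. Note that (i) includes the range $d\ll r$, where there are far too few tubes to complete the tensor.

Parts (i) and (ii) come from two non-asymptotic bounds.

**Theorem 4.2.** *For every mask, the closure algorithm registers all shift fields with probability at least*
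$$1-n^3n_3\exp\Big(-\frac{n_3\,r^2}{8\,(5\rho)^{\ell(\Omega)}}\Big).$$

*Proof.* See 7.1. □

**Theorem 4.3.** *Fix a mask, and let $P_s$ be the law of (1) in the flat model. If $\sigma\ge1$, put $\varepsilon=0$. If $\sigma<1$, assume that each row of $\Omega$ has at most $r/4000$ elements, and put $\varepsilon=2ne^{-r/1000}$. Then, for every $s$,*
$$\mathrm{TV}(P_0,P_s)^2\le n_3\,r^2\big(F_s(72/\rho)+\varepsilon\big).$$

*Proof.* See 7.3. □

**Remark 1.** Fix a mask containing a cycle, write $\ell=\ell(\Omega)$, and let $r\to\infty$. By Definition 1, some non-separable $s$ vanishes on all cycles shorter than $\ell$, so $F_s(x)=O(x^\ell)$. By Theorem 4.3, in the flat model this field cannot be distinguished from $0$ if $n_3=o(\rho^\ell/r^2)$. By Theorem 4.2, registration succeeds if $n_3/\log n_3\gg\rho^\ell/r^2$. Thus the algorithm uses the least possible depth on every such mask, up to a logarithmic factor.

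For cubic volumes, registration is no more expensive than completion, up to logarithmic factors.

**Corollary 4.4.** *Let $n_3=n\to\infty$ and $\rho\le e^{\sqrt{\log n}}$, and let $\Omega$ be a random mask.*

- *If $d\ge1800\,\rho\log^2n$, the closure algorithm registers all shift fields with probability $1-o(1)$.*
- *If $\sigma=0$ and $d\ge C(r+\log n)\log^3n$, then with probability $1-o(1)$ the following holds for every $s$. The closure algorithm, followed by nuclear norm minimisation in each Fourier slice, returns $\mathcal M^\star$ up to a separable shift.*

*Proof.* See 7.6. □

Order $rn$ tubes are needed even without motion, by a parameter count.

## 5. Application to OCT scan design

An OCT probe can follow a prescribed pattern [1], and Theorem 4.2 identifies the closure length as the quantity to keep small. A full row or column of the mask is a B-scan.

**Proposition 1.** *If $\Omega$ contains a full row and a full column, then $\ell(\Omega)=4$. Consequently, the closure algorithm registers all shift fields with probability at least $1-1/n$ whenever*
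$$n_3\ge5000\,r^2(1+\sigma^2)^4\log(n^4n_3).$$

*Proof.* The row and the column form a spanning tree, and every other edge closes a cycle of length four with this tree. Apply Theorem 4.2. □

In the setting of Theorem 4.1(ii), adding two orthogonal B-scans increases the number of tubes by a fraction of about $2/d$. It lowers the required depth from $n^{\alpha+o(1)}$ to $n^{o(1)}$. Uniform sampling can therefore be a very poor design for registration.

These results are theoretical, and we report no experiments. Our constants are too large to give a guarantee for the $281^3$ volumes of [1].

## 6. Conclusion and Perspectives

Low tubal rank can register arbitrarily shifted tubes, and for sparse random masks we have found the exponent of the depth at which this becomes possible.

Two questions remain open when $\alpha<1$ and $\beta<\alpha$. We do not know a polynomial-time method that covers this whole range, and we have proved identifiability there only without noise. Our model also assumes integer cyclic shifts and independent Fourier slices. Relaxing these two assumptions is the natural next step towards real data.

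## References

[1] M. I. Assoweh, S. Chrétien and B. Tamadazte, *Low tubal rank tensor recovery using the Bürer-Monteiro factorisation approach. Application to optical coherence tomography*.

[2] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl. **435**, 2011.

[3] Z. Zhang and S. Aeron, *Exact tensor completion using t-SVD*, IEEE Trans. Signal Process. **65**, 2017.

[4] Z. Tan, L. Huang, H. Cai and Y. Lou, *Non-convex approaches for low-rank tensor completion under tubal sampling*, arXiv:2303.12721.

[5] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory **57**, 2011.

[6] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, *Achieving order-optimal matrix completion via nuclear norm minimization*, arXiv:2612.05894.

[7] E. Hariri, *Optimal matrix completion*, arXiv:2611.40571.

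[8] J. Q. Jiang and M. K. Ng, *Exact tensor completion from sparsely corrupted observations via convex optimization*, arXiv:1708.00601.

[9] Y. Peng, A. Ganesh, J. Wright, W. Xu and Y. Ma, *RASL: Robust alignment by sparse and low-rank decomposition for linearly correlated images*, IEEE Trans. Pattern Anal. Mach. Intell. **34**, 2012.

[10] M. F. Kraus et al., *Motion correction in optical coherence tomography volumes on a per A-scan basis using orthogonal scan patterns*, Biomed. Opt. Express **3**, 2012.

[11] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, *The sample complexity of multireference alignment*, SIAM J. Math. Data Sci. **1**, 2019.

[12] R. C. Jennison, *A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent*, Mon. Not. R. Astron. Soc. **118**, 1958.

[13] C. Knapp and G. Carter, *The generalized correlation method for estimation of time delay*, IEEE Trans. Acoust. Speech Signal Process. **24**, 1976.

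[14] S. Bubeck, J. Ding, R. Eldan and M. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Structures Algorithms **49**, 2016.

[15] M. Brennan, G. Bresler and B. Huang, *De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions*, arXiv:2103.14011.

[16] J. D. Horton, *A polynomial-time algorithm to find the shortest cycle basis of a graph*, SIAM J. Comput. **16**, 1987.

[17] J. D. Baron and J. Kahn, *On the cycle space of a random graph*, arXiv:1610.01276.

[18] R. Meshulam and N. Wallach, *Homological connectivity of random k-dimensional complexes*, Random Structures Algorithms **34**, 2009.

[19] E. Abbe and E. Boix-Adserà, *An information-percolation bound for spin synchronization on general graphs*, Ann. Appl. Probab. **30**, 2020.

[20] Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, Math. Stat. Learn. **2**, 2020.

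[21] S. J. Gortler, L. Theran and D. P. Thurston, *Generic unlabeled global rigidity*, Forum Math. Sigma **7**, 2019.

[22] R. Kannan and A. Bachem, *Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix*, SIAM J. Comput. **8**, 1979.

## 7. Proofs of our results

### 7.1. Proof of Theorem 4.2

**Lemma 1.** *A field that vanishes on $\Gamma_\ell$ vanishes on every cycle of length at most $\ell$. Hence Step 1 selects $\ell=\ell(\Omega)$.*

*Proof.* Let $\gamma$ be such a cycle, and let $x$ be one of its rows. Subtract a separable field so that $s$ vanishes on the search tree rooted at $x$. Each edge $yy'$ of $\gamma$ satisfies
$$\operatorname{dist}(x,y)+\operatorname{dist}(x,y')+1\le|\gamma|\le\ell.$$
So either it is a tree edge, or its fundamental cycle belongs to $\Gamma_\ell$. In both cases $s$ vanishes on that edge. □

Let $W_k(\gamma)$ be the value of $Z_k(\gamma)$ in the absence of shifts, so that
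$$Z_k(\gamma)=W_k(\gamma)\,\omega^{ks(\gamma)}.\tag{4}$$
The entries (3) are almost surely nonzero, so these quantities are well defined. The key point is that the mean of $W_k(\gamma)$ is a power of a Schatten norm.

**Lemma 2.** *If $\gamma$ is a cycle of length $2m$, then $\mathbb EW_k(\gamma)$ is real and at least $r(5\rho)^{-m}$.*

*Proof.* Divide (3) by $\|\hat{\mathcal D}^{(k)}\|_F$. This does not change the phases and does not increase the noise level. We may thus assume that $D=\hat{\mathcal D}^{(k)}$ has $\|D\|_F=1$. Consider the kernels
$$A(u,v)=u^TDv,\qquad G(u,v)=\mathbb E_g\operatorname{sgn}\big(A(u,v)+\sigma g\big)$$
as integral operators on $L^2$ of the standard Gaussian measure. The operator $A$ has rank at most $r$ and Hilbert–Schmidt norm one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $G$.

The vertices of $\gamma$ carry independent vectors, and its edges carry independent noise variables. Therefore, with $u_{m+1}=u_1$,
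$$\mathbb EW_k(\gamma)=\mathbb E\prod_{a=1}^mG(u_a,v_a)\overline{G(u_{a+1},v_a)}=\operatorname{tr}\big((GG^*)^m\big)=\sum_a\lambda_a^{2m}.$$
Put $\kappa=\mathbb E[\bar AG]$. Von Neumann's trace inequality and the Cauchy–Schwarz inequality give $|\kappa|^2\le\sum_{a\le r}\lambda_a^2$. By convexity,
$$\mathbb EW_k(\gamma)\ge r\,(|\kappa|^2/r)^m.\tag{5}$$

Given $v$, the variable $A(u,v)$ is Gaussian with variance $w=\|Dv\|^2$, where $\mathbb Ew=1$ and $\mathbb Ew^2\le3$. With $Y=A+\sigma g$, we have $\mathbb E[A\mid Y,v]=wY/(w+\sigma^2)$. Hence
$$\kappa=\mathbb E\frac{w|Y|}{w+\sigma^2}\ge\sqrt{\frac2\pi}\;\mathbb E\frac w{\sqrt{w+\sigma^2}}\ge\sqrt{\frac2{\pi(3+\sigma^2)}}.$$
The last step is Jensen's inequality for the probability measure $w\,d\mathbb P$. Thus $\kappa^2\ge1/(5(1+\sigma^2))$, and (5) gives the claim. □

Now let $\ell=\ell(\Omega)$ and $\mu=r(5\rho)^{-\ell/2}$. Fix $\gamma\in\Gamma_\ell$ and $j\ne0$ in $\mathbb Z_{n_3}$. By (4), the score of $s(\gamma)$ in Step 2 minus the score of $s(\gamma)+j$ equals $\sum_{k\in K}X_k$, where
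$$X_k=\operatorname{Re}\big(W_k(\gamma)(1-\omega^{-kj})\big).$$
These variables are independent and do not depend on $s$. With $c_k=1-\cos(2\pi kj/n_3)$, we have $X_k^2\le2c_k$, and Lemma 2 gives $\mathbb EX_k\ge\mu c_k$.

Since $\sum_{k=1}^{n_3-1}c_k=n_3$ and $c_k=c_{n_3-k}$, the sum $c=\sum_{k\in K}c_k$ is at least $n_3/2$. Hoeffding's inequality yields
$$\mathbb P\Big(\sum_{k\in K}X_k\le0\Big)\le\exp\Big(-\frac{(\mu c)^2}{4c}\Big)\le\exp(-\mu^2n_3/8).$$
Take a union bound over the at most $n^3n_3$ pairs $(\gamma,j)$. Outside the exceptional event, $h_\gamma=s(\gamma)$ for every listed cycle and every $s$. The system in Step 3 is then solvable. For any solution, $s-\hat s$ vanishes on $\Gamma_\ell$ and is therefore separable. □

### 7.2. The closure length of a random mask

**Lemma 3.** *Let $h\ge1$ be an integer, and let $\theta$ satisfy*
$$\theta\ge24\log n,\qquad\theta^{2h}\ge n\log n,\qquad d\ge15\,\theta\log n_3.$$
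*Then a random mask has $\ell(\Omega)\le2h+2$ with probability $1-O(n^{-2})$.*

*Proof.* We may assume $n\ge5$. Write $\Omega=\Omega_0\cup\Omega_1$, where the two masks are independent, with rates $p_0=4\theta/n$ and $p_1\ge p-p_0$. Since $\log n_3\ge1$,
$$np_1\ge8\theta\log n_3+72\log n.\tag{6}$$

*Step 1: distances in $\Omega_0$.* Fix a row $x'$ and delete it. Consider a set of $m\le1/p_0$ vertices on one side. Its number of neighbours is binomial, with mean at least
$$(n-1)(1-e^{-1})p_0m\ge2\theta m.$$
By Chernoff's bound, this number is below $\theta m$ with probability at most $e^{-\theta m/4}\le n^{-6m}$. Any larger set contains a subset of size $\lfloor1/p_0\rfloor\ge1/(2p_0)$. So, with probability $1-O(n^{-5})$, every one-sided set of any size $m$ has at least $\min(\theta m,n/8)$ neighbours.

On this event, the walks of length $2h-1$ from a row $x\ne x'$ reach at least $\min(\theta^{2h-1},n/8)$ columns. The edges at $x'$ are independent of these walks. They miss all these columns with probability at most
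$$\exp\big(-\min(4\theta^{2h}/n,\ \theta/2)\big)\le n^{-4}.$$
Hence, with probability $1-O(n^{-2})$, any two rows are within distance $2h$ in $\Omega_0$. By Chernoff's bound, we may also assume that every column has degree between $1$ and $8\theta$. Fix such an $\Omega_0$.

*Step 2: conflicts.* Consider fields on $\Omega_0$ modulo separable fields. The *weight* of a class is the least number of columns meeting the support of a representative. There are at most $(n\,n_3^{8\theta})^w$ classes of weight $w$, and only the separable class has weight zero.

A row $x$ and a column $y$ are *in conflict* for $s$ if two walks in $\Omega_0$ from $x$ to $y$, of length at most $2h+1$, have different sums. This depends only on the class of $s$.

If the class has weight $w$, then every row $x$ is in conflict with at least $w$ columns. To see this, choose for each row $i$ a walk $\gamma_i$ from $x$ to $i$ of length at most $2h$. If $y$ is not in conflict with $x$, then $s(\gamma_i)+s_{iy}$ takes the same value $b_y$ for all neighbours $i$ of $y$. Put $b_y=0$ for the other columns. The representative $s_{iy}+s(\gamma_i)-b_y$ is then supported on the columns in conflict with $x$.

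A class of weight $w$ thus has at least $nw$ conflicting pairs. By (6), the probability that $\Omega_1$ misses all the conflicting pairs of some nonzero class is at most
$$\sum_{w\ge1}\big(n\,n_3^{8\theta}e^{-np_1}\big)^w=O(n^{-71}).$$
Assume that this does not happen.

*Step 3: conclusion.* Let $s\in\mathbb Z_{n_3}^\Omega$ vanish on all cycles of length at most $2h+2$. Splitting walks at repeated vertices shows that it vanishes on all closed walks of length at most $2h+2$. So if $(x,y)\in\Omega$, every walk from $x$ to $y$ of length at most $2h+1$ has sum $s_{xy}$.

In particular, no pair of $\Omega_1$ is in conflict for $s|_{\Omega_0}$. By Step 2 this restriction is separable, and we may assume that it is zero. By Step 1, every $(x,y)\in\Omega$ is joined in $\Omega_0$ by a walk of length at most $2h+1$. Hence $s_{xy}=0$. □

### 7.3. Proof of Theorem 4.3

#### 7.3.1. One component

The next two lemmas follow the information percolation method [19], [20]. We prove the versions that we need.

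**Lemma 4.** *Let $\xi$ be a random element of $\mathbb F$ with $|\xi|\le a$. Let $Y=\xi+\sqrt\nu\,g$, where $\nu>0$ and $g$ is an independent standard Gaussian. For every bounded real function $\varphi$,*
$$\operatorname{Var}\mathbb E[\varphi(\xi)\mid Y]\le\min(1,4a^2/\nu)\operatorname{Var}\varphi(\xi).$$

*Proof.* The bound $1$ is trivial. The two conditional expectations between the centred $L^2$ spaces of $\xi$ and $Y$ are adjoint. It is therefore enough to bound the variance of $\psi(\xi)=\mathbb E[f(Y)\mid\xi]$ when $\mathbb Ef(Y)=0$.

Let $q_x$ be the density of $x+\sqrt\nu g$. For $|x|,|x'|\le a$, the Gaussian formula for the Hellinger distance gives
$$H^2(q_x,q_{x'})\le\frac{|x-x'|^2}{2\nu}\le\frac{2a^2}\nu.$$
Factor $q_x-q_{x'}$ as a difference of squares and apply the Cauchy–Schwarz inequality. This gives
$$(\psi(x)-\psi(x'))^2\le\frac{4a^2}\nu\int f^2\,(q_x+q_{x'}).$$
Averaging over two independent copies of $\xi$ yields $\operatorname{Var}\psi(\xi)\le(4a^2/\nu)\,\mathbb Ef(Y)^2$. □

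**Lemma 5.** *Let $u,v\in\mathbb F^n$ and $g\in\mathbb F^\Omega$ be independent standard Gaussian vectors, and put $X=[uv^T]_\Omega/\sqrt r$. Let $t\in\mathbb F^\Omega$ have entries of modulus one. Then*
$$H^2\big(X+\sqrt\nu g,\ t\circ X+\sqrt\nu g\big)\le2\sum_{\gamma:\ t(\gamma)\ne1}\Big(\frac{12}{r\nu}\Big)^{|\gamma|}.$$

*Proof.* Condition on the moduli of the entries of $u$ and $v$. Their phases remain independent and uniform, and $a_e=|X_e|$ is now deterministic.

Let $B$ be an independent fair sign. Put $\xi=X$ if $B=1$, and $\xi=t\circ X$ otherwise. For an observation $O$, define
$$J(O)=\mathbb E\big[\mathbb E(B\mid O)^2\big].$$
If $O$ has conditional densities $f_\pm$ given $B=\pm1$, then
$$H^2(f_+,f_-)\le\int\frac{(f_+-f_-)^2}{f_++f_-}=2J(O).\tag{7}$$

Let $Y_e=\xi_e+\sqrt\nu g_e$ and $\eta_e=\min(1,4a_e^2/\nu)$. Independently for each edge, let $Y'_e$ equal $\xi_e$ with probability $\eta_e$, and an erasure symbol otherwise. We replace the $Y_e$ by the $Y'_e$ one at a time, and show that $J$ never decreases.

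Let $O$ collect the current observations on the edges other than $e$, and put $\varphi=\mathbb E(B\mid\xi_e,O)$. The noise and the erasure at $e$ are independent of $(B,\xi_e,O)$. Applying Lemma 4 conditionally on $O$, we obtain
$$\begin{aligned}J(Y_e,O)-J(O)&=\mathbb E\operatorname{Var}\big(\mathbb E[\varphi\mid Y_e,O]\ \big|\ O\big)\\&\le\eta_e\,\mathbb E\operatorname{Var}(\varphi\mid O)=J(Y'_e,O)-J(O).\end{aligned}$$
Hence $J(Y)\le J(Y')$.

Suppose that the set of retained edges contains no cycle with $t(\gamma)\ne1$. On that set, $t_{ij}=z_iz'_j$ for some $z_i,z'_j\in\mathbb F$ of modulus one. These factors are absorbed by the uniform phases of $u$ and $v$, so the retained values are independent of $B$. It follows that
$$J(Y')\le\sum_{\gamma:\ t(\gamma)\ne1}\ \prod_{e\in\gamma}\frac{4a_e^2}\nu.$$
Each vertex of a cycle meets two of its edges, so $\mathbb E\prod_{e\in\gamma}a_e^2\le(3/r)^{|\gamma|}$. We conclude by (7) and the convexity of $H^2$. □

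#### 7.3.2. End of the proof

Assume that $\Omega$ is nonempty. Fix $k\in K$ and let $t=(\omega^{ks_e})_{e\in\Omega}$. If slice $k$ is real, then so is $t$. Moreover, $t(\gamma)\ne1$ implies $s(\gamma)\ne0$.

In the flat model, the unshifted slice is $\sum_{b=1}^rX_b+\sigma g$, where the $X_b=[u^b(v^b)^T]_\Omega/\sqrt r$ are independent copies of $X$. Define
$$Y^{[a]}=\sum_{b\le a}t\circ X_b+\sum_{b>a}X_b+\sigma g,\qquad0\le a\le r.$$
Since $t\circ g$ has the law of $g$, the variables $Y^{[0]}$ and $Y^{[r]}$ have the laws of slice $k$ under $P_0$ and $P_s$. We claim that
$$H^2(Y^{[a-1]},Y^{[a]})\le2F_s(72/\rho)+2\varepsilon.\tag{8}$$
These two variables are $X_a+R$ and $t\circ X_a+R$, where $R$ is independent of $X_a$.

*Case 1: $\sigma\ge1$.* Discard from $R$ everything except $\sigma g$. Lemma 5 with $\nu=\sigma^2\ge\rho/(2r)$ gives (8).

*Case 2: $\sigma<1$.* Here $r\ge4000$, so one of the sets $\{b<a\}$ and $\{b>a\}$, say $I$, has $q\ge r/3$ elements. Condition on $(v^b)_{b\in I}$. The contribution of $I$ to $R$ is then a centred Gaussian array with independent rows. Up to conjugation by a diagonal unitary matrix, row $i$ has covariance $G_iG_i^*/r$. Here $G_i$ is a standard Gaussian matrix of size $\Delta_i\times q$, and $\Delta_i\le r/4000$ is the degree of row $i$.

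For a fixed unit vector $x$, the chi-square tail bound gives
$$\mathbb P\big(\big|\|G_i^*x\|^2/q-1\big|>1/4\big)\le2e^{-q/128}.$$
The unit sphere has a $1/4$-net with at most $81^{\Delta_i}$ points, and the norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. Thus $G_iG_i^*\succeq(q/2)\,\mathrm{Id}$ for all $i$, except with probability
$$2n\cdot81^{r/4000}e^{-r/384}\le\varepsilon.$$

Outside the exceptional event, every row covariance is at least $\mathrm{Id}/6$. Conditionally, $R$ is then distributed as white Gaussian noise of variance $\nu=\sigma^2+1/6\ge\rho/(6r)$, plus an independent remainder. Lemma 5 bounds the conditional value of $H^2$ by $2F_s(72/\rho)$. On the exceptional event we use $H^2\le2$. Convexity gives (8).

By the triangle inequality,
$$H^2(Y^{[0]},Y^{[r]})\le2r^2\big(F_s(72/\rho)+\varepsilon\big).$$
Slice $0$ is unaffected by the shifts, the slices are independent, and $|K|\le n_3/2$. Subadditivity of $H^2$ and $\mathrm{TV}\le H$ complete the proof. □

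### 7.4. Identifiability from one slice

For complex matrices $U,V$ with $r$ independent columns, let $T_{U,V}=\{AV^T+UB^T\}$, where $A$ and $B$ are arbitrary. A mask is *rigid* if restriction to it is injective on $T_{U,V}$ for some such pair. This is a maximal rank condition on the map $(A,B)\mapsto[AV^T+UB^T]_\Omega$, so it then holds on a nonempty Zariski open set of pairs.

**Lemma 6.** *Let $n>r$. Suppose that $\Omega$ is rigid, and that so are the $2n$ rectangular masks obtained by deleting one row or one column. Let $t\in\mathbb C^\Omega$ have roots of unity as entries, with $t(\gamma)\ne1$ for some cycle. Then, for almost every $(U,V)$, the array $t\circ[UV^T]_\Omega$ has no completion of rank at most $r$.*

*Proof.* Let $\mathsf X$ be the Zariski closure of the image of $\pi(U,V)=[UV^T]_\Omega$. It is irreducible. Suppose that the conclusion fails. Then the algebraic condition $t\circ\pi(U,V)\in\mathsf X$ holds on a set of positive measure, hence everywhere. As $t$ has finite order, $t\circ\mathsf X=\mathsf X$.

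Let $\mathsf O$ be a nonempty Zariski open set of pairs with the following properties:

- all $2n+1$ injectivity conditions hold;
- any $r$ rows of $U$ are independent, and likewise for $V$;
- $\pi(U,V)$ is a smooth point of $\mathsf X$, with tangent space $[T_{U,V}]_\Omega$.

The sets $\pi(\mathsf O)$ and $t\circ\pi(\mathsf O)$ are constructible and dense in $\mathsf X$, so they meet. Comparing tangent spaces at a common point, we find $(U,V),(U',V')\in\mathsf O$ with
$$t\circ[T_{U,V}]_\Omega=[T_{U',V'}]_\Omega.\tag{9}$$

Let $Z=AV^T+UB^T$, and suppose that $[Z]_\Omega$ is supported in row $i$. By rigidity of the mask without that row, $Z$ itself is supported in row $i$. Choose $y$ with $y^TU=0$ and $y_i=1$. Then row $i$ of $Z$ equals $y^TAV^T$.

It follows that the elements of $[T_{U,V}]_\Omega$ supported in a single row span exactly $\{[AV^T]_\Omega\}$. Those supported in a single column span $\{[UB^T]_\Omega\}$. By rigidity of $\Omega$, these two spaces intersect in
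$$\{[UEV^T]_\Omega:\ E\in\mathbb C^{r\times r}\},$$
and the parametrisation by $E$ is injective.

Multiplication by $t$ preserves supports. By (9), it maps this intersection onto the corresponding one for $(U',V')$. Transposing the induced linear map on $\mathbb C^{r\times r}$, we obtain a linear map $\Psi$ with
$$\Psi\big(u'_i(v'_j)^T\big)=t_{ij}\,u_iv_j^T\qquad\text{for }(i,j)\in\Omega,$$
where $u_i,v_j,u'_i,v'_j$ are the rows of the four factors, written as column vectors.

Rigidity forces each row to have at least $r$ neighbours, whose vectors $v'_j$ span $\mathbb C^r$. Hence there are matrices $L_i$ such that
$$\Psi(u'_ix^T)=u_i(L_ix)^T\ \text{ for all }x,\qquad L_iv'_j=t_{ij}v_j\ \text{ for }(i,j)\in\Omega.$$
For $i>r$, write $u_i=\sum_{a\le r}c_au_a$ and $u'_i=\sum_{a\le r}c'_au'_a$. All these coefficients are nonzero. Linearity of $\Psi$ gives $c_aL_i=c'_aL_a$ for each $a\le r$. Thus $L_i=z_iL_1$ for every $i$, with $z_i\ne0$.

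Now $t_{ij}v_j=z_iL_1v'_j$ shows that $t_{ij}/z_i$ depends only on $j$. So $t(\gamma)=1$ for every cycle, a contradiction. □

**Lemma 7.** *If $d\ge Cr\log n$ with $C$ large enough, a random mask satisfies the rigidity assumptions of Lemma 6 with probability $1-O(1/n)$.*

*Proof.* Consider one of the $2n+1$ masks. Split its rows into $r$ classes of nearly equal sizes, and likewise its columns. Let $U,V$ be the indicator matrices of the classes. On block $(a,b)$, the matrix $AV^T+UB^T$ has entries $A_{ib}+B_{ja}$. If these vanish on a connected spanning subgraph of the block, they vanish on the whole block. The mask is therefore rigid if all its blocks are connected.

Each block is a random bipartite graph with sides of size $n/r+O(1)$, and $pn/r\ge C\log n$. The usual union bound over cuts shows that it is disconnected with probability at most $n^{-4}$. There are at most $3n^3$ blocks in total. □

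### 7.5. Proof of Theorem 4.1

*Part (i).* Put $\theta=d/(15\log n_3)$. Then $\theta=d^{1-o(1)}$, and $\theta\ge24\log n$ for large $n$. Let $h$ be least with $\theta^{2h}\ge n\log n$. Since $d=n^{o(1)}$,
$$2h+2=(1+o(1))\frac{\log n}{\log d}.$$
By Lemma 3, with probability $1-o(1)$ we have $(5\rho)^{\ell(\Omega)}\le n^{\alpha+o(1)}$. The failure probability in Theorem 4.2 is then at most $n^{O(1)}\exp(-n^{\beta-\alpha+o(1)})$, which tends to zero.

*Part (ii).* Put $x=72/\rho$ and $m=\lfloor\log n/\log d\rfloor$, so that $dx\le1/2$ and $d^m\le n$. Call an edge $e$ *bad* if at least one of the following holds:

- it lies on no cycle;
- it lies on a cycle of length at most $m$;
- $\sum_{\gamma\ni e,\ |\gamma|>m}x^{|\gamma|}>x^m$.

The edges of the first kind form a forest, so there are at most $2n$ of them. The complete bipartite graph has at most $n^L/L$ cycles of length $L$. Hence the expected number of pairs $(e,\gamma)$ in $\Omega$ with $e\in\gamma$ and $|\gamma|=L$ is at most $d^L$. The expected number of edges of the second kind is thus at most $2d^m\le2n$. For the third kind it is at most
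$$x^{-m}\sum_{L>m}(dx)^L\le d^m\le n.$$

The expected number of bad edges is at most $5n$, whereas $|\Omega|\ge nd/2$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ some edge $e$ is not bad. By Chernoff's bound, we may also assume that all degrees are at most $2d$. Fix such a mask and such an edge.

For $j\ne0$ in $\mathbb Z_{n_3}$, the field $j\mathbf 1_e$ is not separable, and
$$F_{j\mathbf 1_e}(x)\le x^m=n^{-\alpha+o(1)}.$$
If $\sigma<1$, then $r\ge\rho/2\ge8000d$. In that case the degree condition of Theorem 4.3 holds, and $\varepsilon$ decays faster than any power of $n$. In both cases, since $r=n^{o(1)}$, Theorem 4.3 gives
$$\delta:=\max_j\mathrm{TV}(P_0,P_{j\mathbf 1_e})\le n^{(\beta-\alpha)/2+o(1)}=o(1).$$

Reveal to the estimator all the shifts except $s_e$, and undo them. The data then have law $P_{j\mathbf 1_e}$ with $j$ uniform. A given output registers the data for at most one value of $j$, so the corresponding success events $E_j$ are disjoint. The probability of success is
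$$\frac1{n_3}\sum_jP_{j\mathbf 1_e}(E_j)\le\frac1{n_3}\sum_jP_0(E_j)+\delta\le\frac1{n_3}+\delta.$$

*Part (iii).* Here $d/r=d^{1-\alpha+o(1)}\gg\log n$, so Lemma 7 applies. Search for a field $\hat s$ such that $(\omega^{-\hat s_e}\hat{\mathcal Y}^{(1)}_e)_{e\in\Omega}$ has a completion of rank at most $r$. The true field qualifies.

Since $n_3\ge3$, slice $1$ of $\mathcal M^\star$ is $UV^T/\sqrt r$ with complex Gaussian factors. Apply Lemma 6 to the finitely many arrays $t=\omega^{s'}$ with $s'$ non-separable. Almost surely, for every $s$, each qualifying $\hat s$ has $s-\hat s$ separable. □

### 7.6. Proof of Corollary 4.4

Put $\theta=120\rho\log n$, and let $h$ be least with $\theta^{2h}\ge n\log n$. Lemma 3 gives $\ell(\Omega)\le2h+2$ with probability $1-o(1)$. For large $n$, we have $2h\ge\frac12\sqrt{\log n}$ and $\theta^{2h-2}<n\log n$. Hence
$$(5\rho)^{2h+2}\le\frac{(5\rho)^4\,n\log n}{(24\log n)^{2h-2}}\le\frac n{\log^2n}.$$
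The failure probability in Theorem 4.2 is then at most $n^4e^{-(\log n)^2/8}$. This proves the first statement.

For the second statement, we use the following result of Gross [5, Theorem 3 and Section III-D]. Let $X\Sigma Y^*$ be the compact SVD of a complex $n\times n$ matrix of rank $q$, and suppose that, for all $i,j$,
$$\|X^*e_i\|^2\le\frac{\mu q}n,\qquad\|Y^*e_j\|^2\le\frac{\mu q}n,\qquad|(XY^*)_{ij}|^2\le\frac{\mu q}{n^2}.$$
If $d\ge C\mu q\log^2n$, then with probability $1-O(n^{-3})$ this matrix is the unique nuclear norm minimiser among the matrices with the same entries on $\Omega$. The result is stated there for samples of fixed size, and passes to our random masks by monotonicity.

The law of each Fourier slice of $\mathcal M^\star$ is invariant under left and right multiplication by unitary matrices, or by orthogonal matrices for a real slice. Its polar factor is therefore distributed as $XY^*$, with independent Haar frames $X$ and $Y$.

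By concentration on the sphere, with probability $1-O(n^{-3})$ all squared row norms of $X$ and $Y$ are at most $C(r+\log n)/n$. Given $X$, the entry $(XY^*)_{ij}$ is distributed as $\|X^*e_i\|$ times a coordinate of a uniform unit vector. We may thus take $\mu q\le C(r+\log n)\log n$, again with probability $1-O(n^{-3})$. A union bound shows that, with probability $1-o(1)$, all $n$ slices of $\mathcal M^\star$ are the unique minimisers for their own observed entries.

After registration, we hold the observed tubes of $S_{s'}\mathcal M^\star$ for some separable field $s'$. In each slice, $S_{s'}$ acts by diagonal unitary matrices. This action preserves the nuclear norm and commutes with restriction to $\Omega$, however $s'$ depends on the data. The slices of $S_{s'}\mathcal M^\star$ are therefore the unique minimisers for the registered data. □
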